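\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dK}{d_{\mathrm K}}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\med}{med}
\newcommand{\suppappendix}[1]{\refstepcounter{section}\section*{Appendix \thesection: #1}}

\title{A Short Proof of the Gaussian Approximation for a Test of
High-Dimensional Elliptical Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
All coordinates of an elliptical distribution have the same kurtosis. Wu, Yang,
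Deng and Guo recently based a test of ellipticity on the range of the $p$ sample
kurtoses, and approximated its null distribution by that of a Gaussian maximum
with error of order $\{\log^{14}(pn)/n\}^{1/6}$. Their proof relies on the
high-dimensional central limit theorem and on Nazarov's inequality. We give a
short, self-contained proof that needs neither. It consists of one integration
by parts on the sphere and one Sudakov--Fernique interpolation. The error
improves to $(\log^9p/n)^{1/4}$, and the concentration conditions on the radial
variable are no longer needed. The same comparison lemma validates the
multiplier bootstrap when $\log p=o(n^{1/11})$.
\end{abstract}

\section{Introduction}

Elliptical distributions keep the linear structure of the normal law and leave
its radial part free. A centered vector $\mathbf x\in\R^p$ with covariance
matrix $\Sigma$ is elliptical when
\[
  \mathbf x\stackrel d=\xi\,\Sigma^{1/2}u ,
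\]
with $u$ uniform on the unit sphere, $\xi\ge0$ independent of $u$, and
$\E\xi^2=p$; see \citet{FKN}. Many multivariate procedures assume this model.
From i.i.d.\ observations $X_1,\dots,X_n$ one therefore wishes to test the
hypothesis $H_0$ that their common law is elliptical.

Tests with guarantees in growing dimension are recent. \citet{TL} used kernel
embeddings, and \citet{WL} compared two estimates of a kurtosis parameter when
$p$ is proportional to $n$. \citet{WYDG} proposed the largest difference between
two marginal sample kurtoses. Their main result, Theorem~2.1 of that paper, is a
Gaussian approximation for this statistic which allows $\log p=o(n^{1/14})$.

To our knowledge, theirs is the only proof of that theorem. It linearizes the
statistic, applies the high-dimensional central limit theorem of
\citet[Proposition~2.1]{CCK17} to the $p(p-1)/2$ contrasts, and removes the
remainder by Nazarov's anti-concentration inequality. Most of the difficulty
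lies in these two cited results. Sharper general theorems are now available
\citep{CCKK22,CCKK26a,CCKK26b}, at the price of long proofs. For example,
Theorem~2(i) of \citet{CCKK26a}, with fourth moments and an envelope of order
$\log^2p$, would give the rate $(\log^{13}p/n)^{1/4}$ for the linear term.

In this paper, we show that no general central limit theorem is needed. The
statistic is a \emph{range}, and this helps twice. First, the radial variables
shift the conditional means of all the linearized kurtoses by the same amount,
which a range does not see. Once this shift is removed, integration by parts on
the sphere gives an explicit Stein kernel. Second, a smoothed range has a Hessian
whose off-diagonal entries all have the same sign. A single Gaussian integration
by parts then yields both the comparison with the Gaussian law and the
anti-concentration bound. There are no third derivatives, no truncation of the
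summands and no recursive bound on the approximation error. Apart from calculus,
we use only symmetrization and the standard moments of normal variables and
Rademacher sums.

The main contribution is this shorter route, together with the better rate and
weaker conditions that it gives. Its tools have a history. The sign argument
is the one behind the Sudakov--Fernique inequality and its version for convex
functions \citep{Fer,Vit}, and we use the smoothing of \citet{Cha}. Comparison of
maxima through Stein kernels is due to \citet{NPV} and \citet{Koi}, and was
sharpened by \citet{CCKK22}; for the Gaussian case see \citet{CCK15}.
\citet{CCKK26b} combine the sign of the Hessian with a pairwise correlation gap.
\citet{CK26} bound the density of a Gaussian maximum by its expectation through
integration by parts. They also use the spherical structure to treat the sample
mean of elliptical data, a result that does not cover the fourth powers needed
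here. The expansion of the sample kurtosis, its covariance formula and the use
of symmetrization are as in \citet{WYDG}. We prove everything that we use from
these works.

Section~\ref{sec2} states the Gaussian approximation and the comparison lemma.
Section~\ref{sec3} gives the consequences for the bootstrap, and
Section~\ref{sec4} concludes. Appendices~\ref{appA} and~\ref{appB} contain the
whole proof of the main theorem, and Appendix~\ref{appC} proves the remaining
statements.

\textit{Notations.} Throughout, $p\ge3$ and $L=\log p$. For $x\in\R^p$, let
$\rg(x)=\max_jx_j-\min_jx_j$. This is a seminorm with $\rg(x)\le2\|x\|_\infty$,
and it is unchanged when a constant is added to all coordinates. Let $A_p$ be the
matrix with rows $(e_j-e_l)^\top$, $j<l$, so that $\rg(x)=\|A_px\|_\infty$. For
matrices, $\|M\|_{\max}=\max_{j,k}|M_{jk}|$,
$\langle M,N\rangle=\sum_{j,k}M_{jk}N_{jk}$ and $M^{\odot4}=(M_{jk}^4)$. The
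correlation matrix of $\Sigma$ is $R=(r_{jk})$, and
$\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$. We write $Z^M$ for a centered normal vector
with covariance $M$, and $\dK(T,T')=\sup_x|\PP(T\le x)-\PP(T'\le x)|$. Constants
$C$ depend only on the constants in the conditions that are in force.

\section{The test statistic and its high-dimensional Gaussian approximation}
\label{sec2}

The statistic of \citet{WYDG} is
\[
  T_n=\sqrt n\max_{j<l}|\hat\kappa_j-\hat\kappa_l|,\qquad
  \hat\kappa_j=\frac{n^{-1}\sum_iX_{ij}^4}{\hat\Sigma_{jj}^2},
\]
with $T_n=0$ if some $\hat\Sigma_{jj}$ vanishes. Under $H_0$, write
$X_i=\xi_i\Sigma^{1/2}u_i$. We need two conditions, with constants $K<\infty$ and
$r_0<1$:
\begin{align*}
  &\E\xi_1^2=p,\qquad \E\xi_1^{16}\le Kp^8, \tag{B.1}\\
  &\Sigma_{jj}>0\ \text{ for all }j,\qquad |r_{jl}|\le r_0\ \text{ for all }j\ne l. \tag{B.2}
\end{align*}
The matrix $\Sigma$ may be singular. For $z\sim N_p(0,I_p)$, put
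$c_k=\E\|z\|_2^{2k}=p(p+2)\cdots(p+2k-2)$ and $r_k=\E\xi_1^{2k}/c_k$. For all
$j,k$, including $j=k$, define
\begin{equation}\label{sigstar}
  \tilde\Sigma^*_{jk}=r_4(24r_{jk}^4+72r_{jk}^2+9)-r_2r_3(144r_{jk}^2+36)
  +r_2^3(72r_{jk}^2+36)-9r_2^2,
\end{equation}
and let $\Gamma^*=A_p\tilde\Sigma^*A_p^\top$. The diagonal entries in
\eqref{sigstar} equal $105r_4-180r_2r_3+108r_2^3-9r_2^2$.

\begin{theorem}\label{thm1}
Suppose that $H_0$, \textnormal{(B.1)} and \textnormal{(B.2)} hold. For all
$n\ge1$ and $p\ge3$,
\[
  \sup_{x\in\R}\Big|\PP(T_n>x)-\PP\big(\|Z^{\Gamma^*}\|_\infty>x\big)\Big|
  \le C\bigg(\frac{\log^9p}{n}\bigg)^{1/4},
\]
where $C$ depends only on $K$ and $r_0$.
\end{theorem}

This contains Theorem~2.1 of \citet{WYDG}, which has the same matrix $\Gamma^*$
and the bound
\[
  C\big[\{\log^{11}(2pn)/n\}^{1/6}+\{\log^7(2pn)/\sqrt n\}^{1/3}\big].
\]
Indeed, their Conditions (A.1)--(A.3) include (B.1) and (B.2), and
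$\min\{1,(L^9/n)^{1/4}\}\le(L^9/n)^{1/6}$. Their conditions also require $\xi_1^2$
to concentrate around $p$, and in particular they imply
\[
  \var(\xi_1^2)\le K'p \tag{B.3}
\]
for some constant $K'$. Theorem~\ref{thm1} does not need this. It covers, for
instance, multivariate $t$ laws with a fixed number of degrees of freedom greater
than $16$, for which $\var(\xi_1^2)$ has order $p^2$. Condition (B.3) does simplify
the covariance, as in their Proposition~2.1.

\begin{prop}\label{prop1}
Suppose that $H_0$ and \textnormal{(B.1)--(B.3)} hold, and let
$\Gamma=24A_pR^{\odot4}A_p^\top$. Then
\[
  \dK\big(T_n,\|Z^\Gamma\|_\infty\big)\le C\big\{(L^9/n)^{1/4}+(L^2/p)^{1/4}\big\}.
\]
\end{prop}

\noindent\textbf{Remark.}
Both results come from one comparison lemma. Let $S$ be a square-integrable
random vector in $\R^p$. We call an integrable random matrix $\tau$, defined on
the same probability space, a \emph{Stein kernel} of $S$ if
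\begin{equation}\label{stein}
  \E[S_j\,g(S)]=\sum_k\E[\tau_{jk}\,\partial_kg(S)],\qquad 1\le j\le p,
\end{equation}
for every $C^1$ function $g$ with bounded gradient. Constant and linear $g$ give
$\E S=0$ and $\E\tau=\cov(S)$. Gaussian integration by parts says that $Z^M$ has
the constant kernel $M$. For Theorem~\ref{thm1}, we show that $T_n$ is close to
$\rg(S)$ for a vector $S$ whose kernel is a sample mean, and hence nearly
constant.

\begin{lemma}\label{lem:comp}
Let $Z\sim N_p(0,\Omega)$ satisfy $\var(Z_j-Z_k)\ge\sigma^2>0$ for all $j\ne k$,
and put $m=\E\rg(Z)/\sigma^2$. Then the distribution function of $\rg(Z)$ is
$m$-Lipschitz. If $S$ has a Stein kernel $\tau$, and $T$ is an integrable random
variable on the same probability space, then
\[
  \dK\big(T,\rg(Z)\big)\le
  2\Big\{4m^2\,\E\|\tau-\Omega\|_{\max}+m\,\E|T-\rg(S)|\Big\}^{1/2}.
\]
\end{lemma}

\section{The bootstrap procedure and its validity}\label{sec3}

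\subsection{Gaussian multiplier bootstrap}

We recall the procedure of \citet{WYDG} in matrix form. Define
\[
  h_{ij}=\Sigma_{jj}^{-2}\big(X_{ij}^4-6r_2\Sigma_{jj}X_{ij}^2\big),\qquad
  \hat h_{ij}=\hat\Sigma_{jj}^{-2}\big(X_{ij}^4-2\hat\kappa_j\hat\Sigma_{jj}X_{ij}^2\big).
\]
Let $H$ and $\hat H$ be the centered sample covariance matrices, with divisor
$n$, of $(h_i)_{i\le n}$ and $(\hat h_i)_{i\le n}$. Let $\hat R$ be the
correlation matrix of $\hat\Sigma$, let $\Pi=I_p-p^{-1}\mathbf1\mathbf1^\top$, and
put
\[
  \hat q_j=\frac{(\Pi\hat H\Pi)_{jj}}{24(\Pi\hat R^{\odot4}\Pi)_{jj}},\qquad
  \hat a=\bigg(\frac{\max_j\hat q_j}{\med_j\hat q_j}\bigg)^{-\gamma_{n,p}}.
\]
Here $\gamma_{n,p}\in[1/12,1/8]$ is a deterministic tuning exponent. We set
$\hat h_i=0$ if some $\hat\Sigma_{jj}$ vanishes, and $\hat a=1$ if any denominator
vanishes. With i.i.d.\ standard normal multipliers $\zeta_i$, independent of the
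data, the infeasible and feasible bootstrap statistics are
\[
  \mathring M_n=\rg\bigg(\frac1{\sqrt n}\sum_i\zeta_i(h_i-\bar h)\bigg),\qquad
  \hat M_n=\hat a\,\rg\bigg(\frac1{\sqrt n}\sum_i\zeta_i(\hat h_i-\bar{\hat h})\bigg),
\]
where bars denote sample means. The test rejects when $T_n$ exceeds the
conditional $(1-\alpha)$-quantile $\hat c_{1-\alpha}$ of $\hat M_n$.

\subsection{Validity of the bootstrap}

Write $\dK^*$ for the Kolmogorov distance when the bootstrap statistic is given
its conditional law given the data. The next two statements contain Theorem~3.1
and Corollary~3.1 of \citet{WYDG}.

\begin{theorem}\label{thm2}
Suppose that $H_0$, \textnormal{(B.1)} and \textnormal{(B.2)} hold. For every
$\eta\in(0,1)$, with probability at least $1-\eta$,
\begin{equation}\label{boot1}
  \dK^*\big(\mathring M_n,\|Z^{\Gamma^*}\|_\infty\big)\le C\{L^{11}/(\eta n)\}^{1/4}.
\end{equation}
If also \textnormal{(B.3)} holds, $n,p\to\infty$ and $\log p=o(n^{1/11})$, then
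$\dK^*(\hat M_n,\|Z^{\Gamma^*}\|_\infty)$ and $\dK^*(\hat M_n,\|Z^{\Gamma}\|_\infty)$
tend to zero in probability.
\end{theorem}

\begin{corollary}\label{cor1}
Under the conditions of \eqref{boot1}, the same bound holds for
$\dK^*(\mathring M_n,T_n)$. Under the conditions of the second part of
Theorem~\ref{thm2}, $\dK^*(\hat M_n,T_n)\to0$ in probability, and
$\PP(T_n>\hat c_{1-\alpha})\to\alpha$ for each $\alpha\in(0,1)$.
\end{corollary}

\noindent\textbf{Remark.}
Condition (B.3) serves only to control $\hat a$ and to pass from $\Gamma^*$ to
$\Gamma$. If $\hat a$ is replaced by $1$, the proof shows that the test has
asymptotic size $\alpha$ under (B.1), (B.2) and $\log p=o(n^{1/11})$ alone.

\section{Discussion}\label{sec4}

In the argument of \citet{WYDG}, the central limit theorem, anti-concentration,
Gaussian comparison and bootstrap approximation are four separate imported
results. Here Lemma~\ref{lem:comp} takes the place of all four. The saving comes
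from exact ellipticity and from the form of the statistic, so the argument is
not a substitute for the general theorems elsewhere. We do not claim that our
exponents are optimal, and we have not revisited the power of the test.

\appendix

\suppappendix{Proof of Theorem~\ref{thm1}}\label{appA}

Rescaling the coordinates changes neither $R$ nor any statistic defined above, so
we assume $\Sigma_{jj}=1$. Then $X_{ij}=\xi_i\langle\nu_j,u_i\rangle$ for unit
vectors $\nu_j$ with $\langle\nu_j,\nu_k\rangle=r_{jk}$. Put
\[
  \lambda_i=\xi_i/\sqrt p,\qquad V_i=\sqrt p\,\max_j|\langle\nu_j,u_i\rangle| .
\]
These two variables are independent, and $\|X_i\|_\infty=\lambda_iV_i$. The length
and direction of a standard normal vector are also independent. Hence
\begin{equation}\label{polar}
  \E f(X_1)=r_k\,\E f(Z^R)\qquad
  \text{for homogeneous polynomials $f$ of degree $2k\le16$.}
\end{equation}
Here $r_1=1$ and $r_k\le K$. In particular, every coordinate has kurtosis
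$\kappa=3r_2$. With $\psi(y)=y^4-2\kappa y^2$ we have $h_{ij}=\psi(X_{ij})$ and
$\E h_{ij}=-\kappa$.

We first record a standard maximal inequality, of Nemirovski's type
\citep{DGVW}.

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_n$ be i.i.d.\ vectors with at most $p^2$ coordinates. Suppose
that $\|Y_1\|_\infty\le C(1+\lambda_1)^8(1+V_1)^\ell$ for some $0\le\ell\le8$. Then
\[
  \big(\E\|\bar Y-\E Y_1\|_\infty^2\big)^{1/2}\le CL^{(\ell+1)/2}/\sqrt n .
\]
\end{lemma}

\begin{proof}
Suppose that at most $p^2$ variables $U_j$ satisfy $\E U_j^{2q}\le(2qs^2)^q$ for
all integers $q\ge1$. Bounding a maximum by a sum, with $q=\lceil8L\rceil$, gives
\begin{equation}\label{maxmom}
  \big(\E\max_jU_j^{16}\big)^{1/16}\le p^{1/q}s\sqrt{2q}\le Cs\sqrt L .
\end{equation}
This applies to centered normal variables and to Rademacher sums with variance at
most $s^2$. It also applies to $\sqrt p\,\langle\nu_j,u_1\rangle$ with $s=1$, whose
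$2q$th moment is $(2q-1)!!\,p^q/c_q$. Therefore $\E V_1^{16}\le CL^8$, and (B.1)
gives $\E\|Y_1\|_\infty^2\le CL^\ell$. Symmetrize with independent signs
$\epsilon_i$, and use \eqref{maxmom} conditionally on the $Y_i$:
\[
  \E\|\bar Y-\E Y_1\|_\infty^2
  \le\frac4{n^2}\,\E\Big\|\sum_i\epsilon_iY_i\Big\|_\infty^2
  \le\frac{CL}n\,\E\|Y_1\|_\infty^2 .\qedhere
\]
\end{proof}

\noindent\textit{Step 1: the covariance.}
For standard normal $G,G'$ with correlation $r$,
\[
  \E G^4G'^4=9+72r^2+24r^4,\qquad \E G^4G'^2=3+12r^2,\qquad \E G^2G'^2=1+2r^2 .
\]
Together with \eqref{polar}, these give $\cov(h_1)=\tilde\Sigma^*$. Consequently
\[
  \var(h_{1j}-h_{1l})=48(1-r_{jl}^2)\big\{r_4(1+r_{jl}^2)+3(r_4-2r_2r_3+r_2^3)\big\}.
\]
The Cauchy--Schwarz inequality $(\E\xi_1^6)^2\le\E\xi_1^4\,\E\xi_1^8$ reads
$r_3^2/r_2\le r_4(p+6)/(p+4)$. Also $r_2^3-2r_2r_3\ge-r_3^2/r_2$. The expression
in braces is therefore at least $r_4\{1-6/(p+4)\}\ge r_4/7$. By Jensen's
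inequality, $r_4\ge p^4/c_4\ge3/35$. Hence
\[
  (1-r_0^2)/2\le\var(h_{1j}-h_{1l})\le C,\qquad j\ne l .
\]
Now let $\Omega$ be any covariance matrix with $A_p\Omega A_p^\top=\Gamma^*$. Then
$\rg(Z^\Omega)$ has the law of $\|Z^{\Gamma^*}\|_\infty$. By the last display and
\eqref{maxmom}, Lemma~\ref{lem:comp} applies to $Z^\Omega$ with
\begin{equation}\label{mbound}
  m\le C\sqrt L .
\end{equation}

\noindent\textit{Step 2: the Stein kernel.}
For a unit vector $\nu$, the field $\nu-\langle\nu,u\rangle u$ is tangent to the
sphere and has divergence $-(p-1)\langle\nu,u\rangle$ there. Take $\nu=\nu_j$ and
write $D_{ijk}=\xi_i^2r_{jk}-X_{ij}X_{ik}$. The divergence theorem and the chain
rule give, for every $f\in C^1(\R^p)$,
\begin{equation}\label{sphere}
  (p-1)\,\E[X_{ij}f(X_i)\mid\xi_i]=\sum_k\E[D_{ijk}\,\partial_kf(X_i)\mid\xi_i].
\end{equation}
Define
\[
  \rho_i=\frac1p\bigg(\frac{3\xi_i^2}{p+2}-2\kappa\bigg),\qquad
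  \chi_i(y)=\frac{y^3}{p+2}+\rho_iy .
\]
The coefficients are chosen so that
\[
  (p-1)\,y\,\chi_i(y)-(\xi_i^2-y^2)\,\chi_i'(y)=\psi(y)-\rho_i\xi_i^2 .
\]
Since $D_{ijj}=\xi_i^2-X_{ij}^2$, replacing $f(x)$ by $\chi_i(x_j)f(x)$ in
\eqref{sphere} yields
\begin{equation}\label{one}
  \E\big[(h_{ij}-\rho_i\xi_i^2)f(X_i)\mid\xi_i\big]
  =\sum_k\E\big[\chi_i(X_{ij})D_{ijk}\,\partial_kf(X_i)\mid\xi_i\big].
\end{equation}
Set
\[
  S_j=\frac1{\sqrt n}\sum_i(h_{ij}-\rho_i\xi_i^2),\qquad
  \tau_{jk}=\frac1n\sum_i\chi_i(X_{ij})\,D_{ijk}\,\psi'(X_{ik}).
\]
We have $|D_{ijk}|\le2p\lambda_i^2$, while $p|\chi_i(X_{ij})|$ and $|\psi'(X_{ik})|$
are at most $C(1+\lambda_i)^3(1+V_i)^3$. So the summands of $\tau$ satisfy the
hypothesis of Lemma~\ref{lem:max} with $\ell=6$. In particular $\tau$ is
integrable, and $S$ is square-integrable by (B.1).

Fix $\xi_i$ and the other observations, and apply \eqref{one} to $f(X_i)=g(S)$,
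for which $\partial_kf(X_i)=n^{-1/2}\psi'(X_{ik})\,\partial_kg(S)$. Taking
expectations, dividing by $\sqrt n$ and summing over $i$ gives \eqref{stein}. Thus
$\tau$ is a Stein kernel of $S$. With $\Omega=\cov(S)=\E\tau$,
Lemma~\ref{lem:max} gives
\begin{equation}\label{taubound}
  \E\|\tau-\Omega\|_{\max}\le CL^{7/2}/\sqrt n .
\end{equation}
The shift $\rho_i\xi_i^2$ does not depend on $j$, so $A_pS=\sqrt n\,A_p\bar h$ and
$A_p\Omega A_p^\top=\Gamma^*$.

\medskip\noindent\textit{Step 3: the remainder.}
Put $d_j=\hat\Sigma_{jj}-1$ and $W=\bar h-\E h_1$, so that
$\rg(S)=\sqrt n\,\rg(W)$. Lemma~\ref{lem:max} with $\ell=2$ and $\ell=4$ gives
\begin{equation}\label{dW}
  \E\|d\|_\infty^2\le CL^3/n,\qquad \E\|W\|_\infty^2\le CL^5/n .
\end{equation}
On the event $\mathcal A=\{\|d\|_\infty\le1/2\}$,
\begin{equation}\label{lin}
  \hat\kappa_j-\kappa=\frac{W_j-\kappa d_j^2}{(1+d_j)^2},
  \qquad\text{so}\qquad
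  |\hat\kappa_j-\kappa-W_j|\le C|d_j|\big(|W_j|+|d_j|\big).
\end{equation}
Let $T=T_n$ on $\mathcal A$ and $T=\rg(S)$ elsewhere. By \eqref{dW} and \eqref{lin},
with the Cauchy--Schwarz and Markov inequalities,
\[
  \E|T-\rg(S)|\le CL^4/\sqrt n,\qquad \PP(T\ne T_n)\le C\min\{1,L^3/n\}.
\]
Lemma~\ref{lem:comp}, \eqref{mbound} and \eqref{taubound} now give
\[
  \dK\big(T_n,\|Z^{\Gamma^*}\|_\infty\big)
  \le C\bigg(L\,\frac{L^{7/2}}{\sqrt n}+\sqrt L\,\frac{L^4}{\sqrt n}\bigg)^{1/2}
  +C\min\bigg\{1,\frac{L^3}n\bigg\}
  \le C\bigg(\frac{L^9}n\bigg)^{1/4}.
\]
This proves Theorem~\ref{thm1}.\hfill$\square$

\suppappendix{Proof of Lemma~\ref{lem:comp}}\label{appB}

We compare $\E\max\{t,\rg(S)\}$ with $\E\max\{t,\rg(Z)\}$. For $\beta>0$, let
\[
  F(t,x)=\frac1\beta\log Q,\qquad Q=e^{\beta t}+\sum_{j,l}e^{\beta(x_j-x_l)} .
\]
Then $0\le F(t,x)-\max\{t,\rg(x)\}\le\beta^{-1}\log(1+p^2)$, and the first and
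second derivatives of $F$ are bounded for fixed $\beta$. Write $\nabla$ for
differentiation in $x$. The vector $\nabla F$ is a convex combination of $0$ and
the vectors $e_j-e_l$, so $\langle z,\nabla F\rangle\le\rg(z)$ for every $z\in\R^p$.

\medskip\noindent\textit{Step 1: the Hessian.}
Put $a_j=e^{\beta x_j}$, $b_j=e^{-\beta x_j}$, $a=\sum_ja_j$ and $b=\sum_jb_j$, so
that $Q=e^{\beta t}+ab$. For $j\ne k$ we have $\partial_jQ=\beta(a_jb-b_ja)$ and
$\partial_j\partial_kQ=-\beta^2(a_jb_k+a_kb_j)$. Hence
\begin{equation}\label{mu}
  \mu_{jk}:=-\partial_j\partial_kF
  =\frac\beta{Q^2}\Big\{e^{\beta t}(a_jb_k+a_kb_j)+a_ja_kb^2+b_jb_ka^2\Big\}\ge0 .
\end{equation}
Adding a constant to all the $x_j$ does not change $F$. So the rows of
$\nabla^2F$ sum to zero, and
$\nabla^2F=\sum_{j<k}\mu_{jk}(e_j-e_k)(e_j-e_k)^\top$. With $\mu=\sum_{j<k}\mu_{jk}$,
it follows that
\begin{equation}\label{hess}
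  \langle\Omega,\nabla^2F\rangle\ge\sigma^2\mu,\qquad
  |\langle M,\nabla^2F\rangle|\le4\|M\|_{\max}\,\mu\quad\text{for every matrix }M .
\end{equation}
For $y\in\R^p$ and $s\ge0$, Gaussian integration by parts gives
\[
  s\,\E\langle\Omega,\nabla^2F(t,y+sZ)\rangle=\E\langle Z,\nabla F(t,y+sZ)\rangle\le\E\rg(Z).
\]
By \eqref{hess}, we obtain the estimate on which both assertions rest:
\begin{equation}\label{key}
  s\,\E\mu(t,y+sZ)\le m .
\end{equation}

\noindent\textit{Step 2: the Lipschitz bound.}
Summing the first term in \eqref{mu} gives $\mu\ge\beta e^{\beta t}(ab-p)/Q^2$, and so
\[
  \partial_t^2F=\beta e^{\beta t}ab/Q^2\le\mu+p\beta e^{-\beta t}.
\]
By \eqref{key} with $y=0$ and $s=1$, the function
$\E F(t,Z)-mt^2/2-(p/\beta)e^{-\beta t}$ is concave in $t$. Letting
$\beta\to\infty$ shows that $\E\max\{t,\rg(Z)\}-mt^2/2$ is concave on $[0,\infty)$.
Its right derivative, $\PP(\rg(Z)\le t)-mt$, is therefore nonincreasing there.
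Since $\rg(Z)>0$ almost surely, the distribution function of $\rg(Z)$ is
$m$-Lipschitz on $\R$.

\medskip\noindent\textit{Step 3: interpolation.}
Take $Z$ independent of $(S,\tau)$, and let $U_\theta=S\sin\theta+Z\cos\theta$ for
$0\le\theta\le\pi/2$. Applying \eqref{stein} to $S$ and to $Z$ gives
\[
  \frac{d}{d\theta}\E F(t,U_\theta)
  =\E\langle S\cos\theta-Z\sin\theta,\nabla F(t,U_\theta)\rangle
  =\sin\theta\cos\theta\;\E\langle\tau-\Omega,\nabla^2F(t,U_\theta)\rangle .
\]
Use \eqref{hess}, condition on $(S,\tau)$, and apply \eqref{key} with
$y=S\sin\theta$ and $s=\cos\theta$. This bounds the absolute value of the
derivative by $4m\sin\theta\,\E\|\tau-\Omega\|_{\max}$. Integrate over $\theta$, let
$\beta\to\infty$, and replace $\rg(S)$ by $T$. We find that, for every $t$,
\[
  \big|\E\max\{t,T\}-\E\max\{t,\rg(Z)\}\big|
  \le\varepsilon:=4m\,\E\|\tau-\Omega\|_{\max}+\E|T-\rg(S)| .
\]
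Now $\E\max\{t+\delta,T\}-\E\max\{t,T\}=\int_t^{t+\delta}\PP(T\le v)\,dv$, and likewise
for $\rg(Z)$. So the averages of the two distribution functions over any interval
of length $\delta$ differ by at most $2\varepsilon/\delta$. Apply this to
$[x,x+\delta]$ and $[x-\delta,x]$. The distribution function of $T$ is monotone and
that of $\rg(Z)$ is $m$-Lipschitz, whence
\[
  |\PP(T\le x)-\PP(\rg(Z)\le x)|\le2\varepsilon/\delta+m\delta/2 .
\]
The infimum over $\delta>0$ is $2\sqrt{m\varepsilon}$, as claimed.\hfill$\square$

\suppappendix{Proofs of Proposition~\ref{prop1}, Theorem~\ref{thm2} and
Corollary~\ref{cor1}}\label{appC}

We keep the normalization of Appendix~\ref{appA}. Apply Lemma~\ref{lem:comp} with
$\Omega=\tilde\Sigma^*$, $S=Z^M$, $\tau=M$ and $T=\rg(S)$. By \eqref{mbound}, every
covariance matrix $M$ satisfies
\begin{equation}\label{gg}
  \dK\big(\rg(Z^M),\|Z^{\Gamma^*}\|_\infty\big)
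  \le C\big(L\|M-\tilde\Sigma^*\|_{\max}\big)^{1/2}.
\end{equation}

\subsection*{Proof of Proposition~\ref{prop1}}

For $k\le4$, the Cauchy--Schwarz inequality, (B.1) and (B.3) give
\[
  |\E\lambda_1^{2k}-1|\le C\,\E\big[|\lambda_1^2-1|(1+\lambda_1^6)\big]\le Cp^{-1/2}.
\]
As $c_k/p^k=1+O(1/p)$, we get $|r_k-1|\le Cp^{-1/2}$. Then \eqref{sigstar} yields
\begin{equation}\label{limit}
  \|\tilde\Sigma^*-24R^{\odot4}\|_{\max}\le Cp^{-1/2}.
\end{equation}
The matrix $R^{\odot4}$ is positive semidefinite by the Schur product theorem.
By \eqref{gg},
\begin{equation}\label{gamgam}
  \dK\big(\|Z^\Gamma\|_\infty,\|Z^{\Gamma^*}\|_\infty\big)\le C(L^2/p)^{1/4},
\end{equation}
and Theorem~\ref{thm1} finishes the proof.\hfill$\square$

\subsection*{Proof of Theorem~\ref{thm2}}

Given the data, $\mathring M_n$ and $\hat M_n$ have the laws of $\rg(Z^H)$ and
$\rg(Z^{\hat a^2\hat H})$. By \eqref{gg}, it suffices to estimate these two
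covariance matrices. Write
\[
  H-\tilde\Sigma^*=\Delta-WW^\top,\qquad
  \Delta=\frac1n\sum_i(h_i-\E h_i)(h_i-\E h_i)^\top-\tilde\Sigma^* .
\]
Lemma~\ref{lem:max} with $\ell=8$ and \eqref{dW} give
$\E(\|\Delta\|_{\max}^2+\|W\|_\infty^2)\le CL^9/n$. We may assume $L^9\le\eta n$,
since otherwise \eqref{boot1} is trivial. Markov's inequality then gives
$\|H-\tilde\Sigma^*\|_{\max}\le C\{L^9/(\eta n)\}^{1/2}$ with probability at least
$1-\eta$. This proves \eqref{boot1}.

Now let $L^{11}=o(n)$. The preceding bound shows that
$\|H-\tilde\Sigma^*\|_{\max}=o_\PP(1/L)$. On $\mathcal A$,
\[
  \hat h_{ij}-h_{ij}=(\hat\Sigma_{jj}^{-2}-1)X_{ij}^4
  -2(\hat\kappa_j/\hat\Sigma_{jj}-\kappa)X_{ij}^2 .
\]
By \eqref{dW} and \eqref{lin}, both coefficients are $O_\PP(L^{5/2}/\sqrt n)$,
uniformly in $j$. By Lemma~\ref{lem:max} and \eqref{polar},
$\max_jn^{-1}\sum_iX_{ij}^8=O_\PP(1)$. The Cauchy--Schwarz inequality therefore gives
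$\|\hat H-H\|_{\max}=O_\PP(L^{5/2}/\sqrt n)$, and so
\begin{equation}\label{Hhat}
  \|\hat H-\tilde\Sigma^*\|_{\max}=o_\PP(1/L).
\end{equation}
With \eqref{gg}, this settles the case in which $\hat a$ is replaced by $1$.

To handle $\hat a$, assume (B.3) and $p\to\infty$. Lemma~\ref{lem:max} with $\ell=2$
gives $\|\hat R-R\|_{\max}=o_\PP(1/L)$. Since $\|\Pi M\Pi\|_{\max}\le4\|M\|_{\max}$,
this bound, \eqref{limit} and \eqref{Hhat} show that the numerator and denominator
of $\hat q_j$ both equal $24(\Pi R^{\odot4}\Pi)_{jj}+o_\PP(1/L)$, uniformly in $j$. As
observed by \citet{WYDG}, the leading term is bounded below. Indeed, for
$G\sim N_p(0,R^{\odot4})$ and $\bar G=p^{-1}\sum_kG_k$,
\[
  (\Pi R^{\odot4}\Pi)_{jj}=\var(G_j-\bar G)\ge\cov(G_j,G_j-\bar G)^2\ge(1-r_0^4)^2/4 .
\]
Hence $\max_j|\hat q_j-1|$, $\hat a-1$ and $\|\hat a^2\hat H-\tilde\Sigma^*\|_{\max}$
are all $o_\PP(1/L)$. The second assertion follows from \eqref{gg} and
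\eqref{gamgam}.\hfill$\square$

\subsection*{Proof of Corollary~\ref{cor1}}

The statements about $\dK^*$ follow from Theorems~\ref{thm1} and~\ref{thm2} by the
triangle inequality. The distribution function of $\|Z^{\Gamma^*}\|_\infty$ is
continuous by Lemma~\ref{lem:comp}. Fix $0<\varepsilon<\min\{\alpha,1-\alpha\}$. By
Theorem~\ref{thm2}, with probability tending to one, $\hat c_{1-\alpha}$ lies between
the quantiles of this distribution at the levels $1-\alpha\pm\varepsilon$. By
Theorem~\ref{thm1}, every limit point of $\PP(T_n>\hat c_{1-\alpha})$ then lies in
$[\alpha-\varepsilon,\alpha+\varepsilon]$. Let $\varepsilon\downarrow0$.\hfill$\square$

\end{document}
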